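\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{E_n^{\chi_\sigma}}

\title{A Short Proof of Convergence for\\ Exponential Type Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the point-wise and uniform convergence theorem of Bajpeyi and Sathish Kumar for exponential type neural network operators on $[a,b]\subset\R^+$, with the summation limits corrected so that the sample points lie in $[a,b]$. One finite telescoping sum replaces the three kernel lemmas of the original proof. The sigmoidal function $\sigma$ need only be non-decreasing with $0<\sigma(0)<1$: no smoothness, concavity, symmetry or rate of decay is used. Under these assumptions the same argument gives an explicit error bound, and covers the quasi-interpolation and multivariate operators.
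\end{abstract}

\section{Introduction}

Exponential sampling recovers a function on $\R^+=(0,\infty)$ from its values along a geometric progression. It arose from inverse problems in optics, for instance in the work of Bertero and Pike \cite{BP}, and was placed within Mellin analysis by Butzer and Jansche \cite{BJ}. Bardaro, Faina and Mantellini \cite{BFM} turned it into an approximation process by studying the series
\[
(S_w^{\chi}f)(x)=\sum_{k\in\mathbb Z}\chi(e^{-k}x^w)\,f(e^{k/w}),\qquad x\in\R^+,\ w>0,
\]
for general kernels $\chi$.

Bajpeyi and Sathish Kumar \cite{BK} built the kernel from a sigmoidal function, and obtained neural network operators on a compact interval by truncating and normalizing the series. Their main result \cite[Theorem 1]{BK} asserts convergence at each point of continuity of a bounded function, and uniform convergence for continuous functions. Its proof follows the scheme of Costarelli and Spigler \cite{CS}, which needs a partition of unity, a lower bound for the denominator and a tail estimate, each with its own argument. Here we deduce the whole theorem from one observation: the sum of any block of consecutive weights is controlled, from above and from below, by increments of the sigmoidal function. The proof consists of Lemma \ref{L} and the argument following Theorem \ref{T1}, and uses no outside result. The summation limits printed in \cite{BK} need a correction, which is explained in Remark \ref{R1}.

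For a bounded real function $f$ on an interval $I\subseteq\R^+$, we write $\|f\|_\infty=\sup_I|f|$. The local and global \emph{logarithmic moduli of continuity} are
\[
\omega_x(f,\delta):=\sup\{|f(y)-f(x)|:\ y\in I,\ |\log y-\log x|\le\delta\},\qquad
\omega(f,\delta):=\sup_{x\in I}\omega_x(f,\delta).
\]
Thus $f$ is continuous at $x$ exactly when $\omega_x(f,\delta)\to0$ as $\delta\to0$. We call $f$ \emph{log-uniformly continuous}, and write $f\in\mathcal C(I)$, when $\omega(f,\delta)\to0$. On a compact interval every continuous function has this property.

\section{Auxiliary results}

Throughout, $\sigma:\R\to\R$ is non-decreasing and \emph{sigmoidal}, meaning that it has the limits $0$ at $-\infty$ and $1$ at $+\infty$. Its density function is
\[
\chi_\sigma(x):=\tfrac12\big[\sigma(\log x+1)-\sigma(\log x-1)\big]\ge0,\qquad x\in\R^+ .
\]
We put
\[
c:=\min\{\sigma(0),\,1-\sigma(0)\},\qquad \tau(r):=\sigma(1-r)+\big(1-\sigma(r-1)\big).
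\]
By the definition of a sigmoidal function, $\tau(r)\to0$ as $r\to+\infty$.

In \cite{BK} it is further assumed that $\sigma(2)>\sigma(0)$ and that
\begin{itemize}
\item[(S1)] $\sigma$ is twice continuously differentiable, and concave on $\R^+$;
\item[(S2)] $\sigma(t)=\mathcal O(|t|^{-1-\nu})$ at $-\infty$, with some $\nu>0$;
\item[(S3)] $\sigma(t)+\sigma(-t)=1$ for all $t$.
\end{itemize}
We shall need only $0<\sigma(0)<1$, that is, $c>0$. Condition (S3) gives $c=\frac12$, so every $\sigma$ admitted in \cite{BK} is covered.

\begin{lemma}\label{L}
Let $s\in\R$, and let the real interval $[u,v]$ contain an integer. Then
\[
\tfrac12\big[\sigma(s-u)-\sigma(s-v)\big]\ \le\sum_{u\le k\le v}\chi_\sigma(e^{s-k})\ \le\ \sigma(s-u+1)-\sigma(s-v-1).
\]
\end{lemma}

\begin{proof}
With $i=\lceil u\rceil\le j=\lfloor v\rfloor$, the sum telescopes:
\begin{equation}\label{tel}
2\sum_{k=i}^{j}\chi_\sigma(e^{s-k})=\big[\sigma(s-i+1)-\sigma(s-j-1)\big]+\big[\sigma(s-i)-\sigma(s-j)\big].
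\end{equation}
Since $i-1<u$ and $j+1>v$, the first bracket is at least $\sigma(s-u)-\sigma(s-v)$. The second is non-negative. Since $i\ge u$ and $j\le v$, neither exceeds $\sigma(s-u+1)-\sigma(s-v-1)$.
\end{proof}

\section{Neural Network Operators}

A network with one input and one hidden layer computes a finite sum $\sum_j c_j\,\sigma(a_jt+b_j)$. Cybenko \cite{Cy} proved that, for continuous sigmoidal $\sigma$, such sums are dense in the continuous functions on a compact interval. Explicit operators were constructed by Cardaliaguet and Euvrard \cite{CE}. The logistic case was studied by Chen and Cao \cite{CC} and by Anastassiou \cite{A12}, and Costarelli and Spigler \cite{CS} treated the class (S1)--(S3). These conditions are retained in recent work on max-min exponential operators \cite{PS}.

Telescoping is not new in this subject: it gives the partition of unity in \cite{CS} and in \cite[Lemma 1]{BK}. Acu and Ra\c sa \cite{AR} also use it to evaluate the normalizing sum for a family of compactly supported kernels, although they bound that sum from below through the evenness and monotonicity of the kernel. Anastassiou \cite{A23} bounds the tail by a value of the activation function, without a decay condition, for smooth symmetric activations that are concave on $\R^+$. He does so by the mean value theorem and comparison with an integral. Our contribution is to read both estimates directly from \eqref{tel}. The final division into near and far sample points is the classical one, also used in \cite{BK,CS}.

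Let $0<a<b$ and let $f:[a,b]\to\R$ be bounded. Whenever the denominator is positive, we set
\begin{equation}\label{def}
\En(f,x):=\frac{\displaystyle\sum_{k=\lceil n\log a\rceil}^{\lfloor n\log b\rfloor}f(e^{k/n})\,\chi_\sigma(e^{-k}x^n)}
{\displaystyle\sum_{k=\lceil n\log a\rceil}^{\lfloor n\log b\rfloor}\chi_\sigma(e^{-k}x^n)},\qquad x\in[a,b],\ n\in\mathbb N .
\end{equation}

\begin{remark}\label{R1}
The limits printed in \cite{BK} are $\lceil na\rceil$ and $\lfloor nb\rfloor$. They place the sample points in $[e^a,e^b]$, where $f$ need not be defined. Extending $f$ does not help: for $[a,b]=[1,2]$ and $f=\log$, the printed quotient is an average of numbers $k/n\ge1$, whereas $f\le\log2<1$ on $[1,2]$. The limits in \eqref{def}, which are also those of \cite{PS}, select exactly the sample points in $[a,b]$. One may instead keep the printed limits and take $f$ and $x$ on $[e^a,e^b]$. This is \eqref{def} for the interval $[e^a,e^b]$, so Theorem \ref{T1} covers both readings.
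\end{remark}

\subsection{Approximation Results}

\begin{theorem}\label{T1}
Let $\sigma$ be a non-decreasing sigmoidal function with $0<\sigma(0)<1$, and let $f:[a,b]\to\R$ be bounded. Then $\En(f,\cdot)$ is defined on $[a,b]$ for all large $n$, and $\En(f,x)\to f(x)$ at each $x\in[a,b]$ where $f$ is continuous. If $f\in\mathcal C[a,b]$, then
\[
\lim_{n\to\infty}\|\En(f,\cdot)-f\|_\infty=0 .
\]
\end{theorem}

\begin{proof}
Fix $0<\delta\le\frac12\log(b/a)$, and take $n$ so large that $r:=n\delta$ satisfies $r\ge1$ and $\tau(r)<c$. For $x\in[a,b]$ put $s=n\log x$. Let $w_k=\chi_\sigma(e^{s-k})$ be the weights in \eqref{def}; all sums below are restricted to $k\in[n\log a,n\log b]$.

This interval has length at least $2r$. Hence it contains an integer, and one of the non-negative numbers $s-n\log a$ and $n\log b-s$ is at least $r$. The lower bound of Lemma \ref{L} gives
\begin{equation}\label{den}
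2\sum_k w_k\ \ge\ \min\{\sigma(r)-\sigma(0),\ \sigma(0)-\sigma(-r)\}\ \ge\ c-\tau(r)>0 .
\end{equation}
The upper bound, applied to $[s+r,n\log b]$ and $[n\log a,s-r]$ (an empty block contributes nothing), gives
\begin{equation}\label{tail}
\sum_{|k-s|\ge r}w_k\ \le\ \sigma(1-r)+\big(1-\sigma(r-1)\big)=\tau(r).
\end{equation}
Now $|f(e^{k/n})-f(x)|$ is at most $\omega_x(f,\delta)$ if $|k-s|<r$, and at most $2\|f\|_\infty$ otherwise. Averaging with the weights $w_k$, we obtain
\begin{equation}\label{main}
|\En(f,x)-f(x)|\ \le\ \omega_x(f,\delta)+4\|f\|_\infty\,\frac{\tau(n\delta)}{c-\tau(n\delta)} .
\end{equation}
Neither the last term nor the threshold for $n$ depends on $x$, and this term tends to $0$ as $n\to\infty$. Letting first $n\to\infty$ and then $\delta\to0$ proves the point-wise assertion. Doing the same after taking the supremum over $x$ proves the uniform one.
\end{proof}

\begin{remark}
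Inequality \eqref{den} replaces the bound of the denominator by a single weight, which rests on the bell shape of the kernel and hence on (S1) and (S3). Inequality \eqref{tail} replaces the re-indexing by $\lfloor s\rfloor$ and the comparison with $\sum k^{-1-\nu}$, which rest on (S2) and (S3). The partition of unity is not needed, and no infinite series occurs. Some condition on the position of $\sigma$ has to remain: if $\sigma$ vanishes on $(-\infty,1]$, then all the weights vanish at $x=a$.
\end{remark}

\subsection{Quantitative Estimates}

The estimate \eqref{main} can be put in a form whose constants do not involve the interval.

\begin{theorem}\label{T2}
Let $\sigma$ and $f$ be as in Theorem \ref{T1}. Whenever $\En(f,x)$ is defined, we have for every $\delta>0$
\[
|\En(f,x)-f(x)|\le\omega(f,\delta)+\frac6c\,\|f\|_\infty\,\tau(n\delta).
\]
\end{theorem}

\begin{proof}
Let $r=n\delta$ and $s=n\log x$. If $\tau(r)>c/3$, the trivial bound $2\|f\|_\infty$ suffices. If $s-n\log a$ and $n\log b-s$ are both less than $r$, then every index satisfies $|k-s|<r$, and the error is at most $\omega(f,\delta)$. In the remaining case \eqref{den}--\eqref{main} hold with the same proof, and $4/(c-\tau(r))\le6/c$.
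\end{proof}

For $\sigma_h(t)=\frac12(1+\tanh t)$ we have $c=\frac12$ and $\tau(r)=2/(1+e^{2r-2})\le1/r$ for $r>0$, because $e^{2r-2}\ge2r-1$. Taking $\delta=n^{-\nu}$ with $0<\nu<1$, we get
\[
|E_n^{\chi_{\sigma_h}}(f,x)-f(x)|\le\omega(f,n^{-\nu})+12\,\|f\|_\infty\,n^{\nu-1}.
\]
This is the estimate of \cite[Theorem 3]{BK} for the operators \eqref{def}, with smaller constants.

\section{Exponential Type Quasi-Interpolation Operators}

For bounded $f:\R^+\to\R$, the untruncated operators of \cite{BK} are
\[
Q_n(f,x):=\sum_{k\in\mathbb Z}f(e^{k/n})\,\chi_\sigma(e^{-k}x^n),\qquad x\in\R^+ .
\]
They require no condition on $\sigma(0)$.

\begin{theorem}\label{T3}
Let $\sigma$ be a non-decreasing sigmoidal function and let $f:\R^+\to\R$ be bounded. For all $x\in\R^+$, $n\in\mathbb N$ and $\delta>0$,
\[
|Q_n(f,x)-f(x)|\le\omega_x(f,\delta)+2\|f\|_\infty\,\tau(n\delta).
\]
In particular, $Q_n(f,\cdot)\to f$ at each point of continuity of $f$, and uniformly if $f\in\mathcal C(\R^+)$.
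\end{theorem}

\begin{proof}
Letting $i\to-\infty$ and $j\to+\infty$ in \eqref{tel} shows that the weights have sum $1$. The bound \eqref{tail} holds for every $r>0$ and every finite range of indices, hence also over $\mathbb Z$. Now average and pass to the limit as in Theorem \ref{T1}.
\end{proof}

This contains \cite[Theorem 5]{BK} and, for $\sigma=\sigma_h$, the estimate of \cite[Theorem 6]{BK}.

\section{Multivariate Exponential Type Neural Network Operators}

Let $p_{n,k}(x)$ be the coefficient of $f(e^{k/n})$ in \eqref{def}, so that $p_{n,k}\ge0$ and $\sum_kp_{n,k}=1$. With the summation limits of \eqref{def} in each variable, the product operators proposed in \cite{BK} take the form
\[
E_{n,N}(f,\mathbf x):=\sum_{k_1,\dots,k_N}f(e^{k_1/n},\dots,e^{k_N/n})\prod_{m=1}^Np_{n,k_m}(x_m),\qquad\mathbf x\in[a,b]^N .
\]
Take $\sigma$, $\delta$, $n$ and $r$ as in the proof of Theorem \ref{T1}. By \eqref{den} and \eqref{tail}, the multi-indices with $|k_m-n\log x_m|\ge r$ for at least one $m$ have total weight at most $2N\tau(r)/(c-\tau(r))$. So, for bounded $f$, inequality \eqref{main} holds with $4N$ in place of $4$, the modulus being taken with respect to $\max_m|\log y_m-\log x_m|$. Both convergence assertions of Theorem \ref{T1} therefore hold on $[a,b]^N$.

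\section{Examples}

Besides $\sigma_h$, the standard smooth example is the \emph{logistic function} $1/(1+e^{-t})$, for which $c=\frac12$ and $\tau(r)=2/(1+e^{r-1})$.

The \emph{ramp function} $\min\{1,\max\{0,t+\frac12\}\}$ violates (S1). Here $\tau(\frac32)=0$, so Theorem \ref{T2} bounds the error by $\omega(f,\frac3{2n})$.

Theorem \ref{T1} also applies to the discontinuous function $\frac12(1+\operatorname{sgn}t)$, to $\frac12+\frac1\pi\arctan t$, which violates (S2), and to the \emph{Gompertz function} $\exp(-e^{-t})$, which violates (S3).

\medskip
\noindent\textbf{Conclusion:} For a non-decreasing sigmoidal function with $0<\sigma(0)<1$, the identity \eqref{tel} bounds both the denominator and the tails of the operators \eqref{def}. The resulting inequality \eqref{main} gives point-wise and uniform convergence together, end points included, without any study of the shape or decay of the kernel.

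\end{document}
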